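# INTERACTION AND STABILITY IN CONVEX PROGRAMS: NEAR-OPTIMALITY OF THE INTERIOR-POINT BOUND IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Two players each hold a convex body in the unit ball of $R^n$. They must decide whether the bodies meet, knowing that each contains a ball of radius $\varepsilon$ and that the answer is stable under displacements of size $\varepsilon$. If the bodies have self-concordant barriers of parameter $\nu$, the interior-point method decides the question in $O(\sqrt\nu\log(\nu/\varepsilon))$ short messages. We prove that, up to a factor $\log\nu$, no method does better when $\nu$ is large, $\varepsilon$ is polynomially small in $\nu$, and $n$ is at least of order $\nu^7\log(\nu\log(1/\varepsilon))$. A protocol with fewer messages must transmit $\exp(cn/\nu^7)$ bits. In the same range, the interior-point bound is therefore nearly optimal among all algorithms that query a barrier locally, including randomized and parallel ones and those using derivatives of every order. We also prove a lower bound in terms of the dimension alone, with exponent $1/3$ in place of $1/2$.**

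Rockafellar [14] studied the program of minimizing $f(x)-g(Ax)$ subject to $x\in C$ and $Ax\in D$. Its data fall into two halves, a convex one and a concave one. His theorems show that, under stability, a solution is certified by one primal vector and one dual vector, which can be checked against each half separately. We ask how many times information must pass between the halves before the answer is known.

For lower bounds the simplest case is enough. Take $A$ to be the identity on $R^n$, and let $f$ and $g$ vanish on $C$ and $D$. The program and its perturbations become

(P) find $x\in C$ such that $x\in D$,

(P($z$)) find $x\in C$ such that $x-z\in D$.

We say that (P) has *margin* $\varepsilon$ if the problems (P($z$)) with $|z|\le\varepsilon$ are all consistent or all inconsistent. This is a quantitative form of the continuity of the perturbed value, on which the stability criterion in [14, Theorem 1] rests. One player is given $C$ and the other $D$. Their computing power is unlimited, and their messages may have any content.

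The theory of Nesterov and Nemirovskii [10] supplies a protocol. If the bodies have self-concordant barriers of parameter $\nu$, the players can follow a central path, exchanging gradients and Hessians $O(\sqrt\nu\log(\nu/\varepsilon))$ times. Our main result, Theorem 2, is that

$$c\,\frac{\sqrt\nu\,\log(1/\varepsilon)}{\log\nu}$$

rounds are necessary, unless $\exp(cn/\nu^7)$ bits are sent. It holds for $\nu\ge K$, $\varepsilon\le\nu^{-K}$ and $n\ge K\nu^7\log(\nu\log(1/\varepsilon))$, where $c$ and $K$ are absolute constants. Since messages are unrestricted, the bound covers methods that use projections, conjugate barriers, reweighting, or a different barrier for either body. A corollary gives the same bound for linear minimization over one body whose barrier is known through an exact local oracle.

The earlier lower bounds for interior-point methods that we know of restrict the way the iterates move. Todd and Ye [15] treat a class of primal-dual algorithms. Nesterov and Todd [11] treat short steps by Riemannian geometry, and [1] and [6] treat methods that stay near a central path. The communication problem goes back to Tsitsiklis and Luo [16], and the total number of bits is studied further in [4], [7] and [17]. For rounds, Arjevani and Shamir [2] obtained bounds in terms of condition numbers under restrictions on the operations allowed; see [19] for recent work on networks. Assadi, Karpov and Zhang [3] proved a trade-off between rounds and bits for unrestricted protocols and linear programs in the plane. We know of no earlier bound growing like $\sqrt\nu$ that applies to arbitrary algorithms.

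Several of our devices are borrowed. The links of a chain are divided between two functions in [2] and [18], and flat regions hide unexplored links in [18]. Small copies of a hard problem are nested in a larger one in [3]. The logarithm of the slack in a self-concordant inequality is studied in [9, §5.1]. The source of hardness is pointer chasing [12], [20]. Two steps are new. We build a chain of length $T$ whose barrier parameter is only $O(T^2)$, by placing a function and its conjugate on each link. We then show how to nest such chains to any depth without increasing the parameter.

The model is described in §2, and the upper bound is recalled in §3. The nesting is prepared in §4, the chain is built in §5, and the main theorem is proved in §6. In §7 we show that protocols of polynomial length need about $n^{1/3}\log(1/\varepsilon)$ rounds for general bodies in $R^n$, up to logarithmic factors and for polynomially small $\varepsilon$. That bound does not match the known upper bound. Also, our hard barriers have $\nu$ much smaller than $n$, so Theorem 2 does not address the logarithmic barrier of an explicitly given linear program.

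## 2. Barriers and protocols

Throughout, $c$ and $K$ denote positive absolute constants, which may change from line to line. Norms are Euclidean, and derivatives are measured in operator norm, so no constant depends on $n$. Primes on a function of several variables denote derivatives along an arbitrary straight line.

A *$\nu$-barrier* for a convex body is a convex $C^3$ function $F$ on its interior which tends to $+\infty$ at the boundary and satisfies

$$|F'''|\le 2(F'')^{3/2},\qquad (F')^2\le\nu F''.$$

The parameters add when barriers are added, and affine substitutions do not increase them. Every convex body in $R^n$ has a $Kn$-barrier [10].

Let $\mathcal P(n,\varepsilon)$ be the class of problems (P) with margin $\varepsilon$ in which $C$ and $D$ are convex bodies in the unit ball of $R^n$, each containing a ball of radius $\varepsilon$. Let $\mathcal P(n,\nu,\varepsilon)$ be the subclass in which both bodies have $\nu$-barriers.

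In a *protocol* the players alternately send strings of bits, each string being one *round*. They may share random bits. The *length* of the protocol is the largest total number of bits sent. It *solves* a class if it decides the consistency of each member correctly with probability at least $2/3$.

In the *pointer problem*, the first player has a map $\pi_1$ of $[M]=\{1,\dots,M\}$ into itself, and the second has another such map $\pi_2$. Here $M$ is even. Put

$$m_0=1,\quad m_1=\pi_1(m_0),\quad m_2=\pi_2(m_1),\quad m_3=\pi_1(m_2),\ \dots$$

The task is to find the parity of $m_k$. A protocol that does this in $k$ rounds, with the second player speaking first and with error at most $1/3$, has length at least $cM/k^2-k\log_2M$. See Nisan and Wigderson [12], and Yehudayoff [20], where $k^2$ is improved to $k$. We use only the following consequence.

**LEMMA 1.** *If $M\ge K$ and $k\le M^{1/5}$, every protocol for the pointer problem with at most $k-2$ rounds has length greater than $\sqrt M$.*

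We also need a familiar consequence of Hoeffding's inequality for random sign vectors.

(2.1) *If $N\ge2$ and $b\ge6\eta^{-2}\log N$, there are $N$ unit vectors in $R^b$ whose mutual inner products are at most $\eta$ in absolute value.*

## 3. The upper bound

The following is the usual path-following theorem, stated for two players.

**THEOREM 1.** *For $\nu\ge1$ and $\varepsilon\le1/2$, the class $\mathcal P(n,\nu,\varepsilon)$ is solved by a deterministic protocol with $O(\sqrt\nu\log(\nu/\varepsilon))$ rounds of $O(n^2\log(n\nu/\varepsilon))$ bits each.*

*Proof.* The players announce centers $x_C$ and $x_D$ of balls of radius $\varepsilon/2$ in their bodies. Consider

$$\Phi(x,\tau)=F_C(x)+F_D(x-\tau(x_C-x_D))-\log(4-\tau^2).$$

This is a $(2\nu+2)$-barrier. Its domain has diameter at most $5$ and contains the ball of radius $\varepsilon/6$ about $\xi_0=(x_C,1)$. The infimum of $\tau$ on the domain is at most $0$ if (P) is consistent, and at least $\varepsilon/2$ otherwise.

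The two-phase short-step method finds this infimum within $\varepsilon/8$ in $O(\sqrt\nu\log(\nu/\varepsilon))$ Newton steps [9, §5.3], [13, §2.4]. Each step needs one gradient and one Hessian from each player.

It remains to bound the precision. Write $\|h\|_\xi^2=\langle\nabla^2\Phi(\xi)h,h\rangle$. The method maintains a point $\xi$ and a vector $w$ such that $|w|\le K\nu/\varepsilon$ and $\nabla\Phi(\xi)+w$ has dual norm at most $1/4$. After a constant reduction of the step size, it tolerates errors of a fixed small size in these local norms.

Let $|\zeta-\xi_0|\le\varepsilon/12$ and $r=\|\xi-\zeta\|_\xi$. Then $|\nabla\Phi(\zeta)|\le K\nu/\varepsilon$, and self-concordance gives

$$\frac{r^2}{1+r}\le\langle\nabla\Phi(\xi)-\nabla\Phi(\zeta),\xi-\zeta\rangle\le \frac r4+\frac{K\nu}\varepsilon .$$

Hence $\|h\|_\xi\le K\nu\varepsilon^{-2}|h|$. Also $\|h\|_\xi\ge|h|/5$, since the open local unit ball about $\xi$ lies in the domain. Thus $O(\log(n\nu/\varepsilon))$ bits for each number suffice. ∎

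## 4. Surgery on barriers

Fix an even integer $T\ge4$. We write points of $R^n$ as $x=(y,t)$, with $t$ real, and put

$$q(y,t)=t-\tfrac12|y|^2,\qquad s_0=q_+=\max(q,0).$$

A continuous function $s\ge0$ on $R^n$ will be called *admissible* if the set $G(s)=\{s>0\}$ is nonempty and connected, and if $\varphi=-\log s$ is $C^3$ on $G(s)$ and satisfies

$$(\varphi')^2\le3\varphi'',\qquad|\varphi'''|\le2K_0T(\varphi'')^{3/2}.\tag{4.1}$$

Here $K_0\ge1$ is an absolute constant, large enough for Lemmas 3 and 6 below. The function $s_0$ is admissible. Admissibility is preserved by invertible affine substitutions and by multiplication by positive constants. By (4.1), the function $K_0^2T^2\varphi$ satisfies the barrier inequalities with parameter $3K_0^2T^2$.

The inequalities (4.1) are local. This is why we can join many admissible functions together with no increase in the parameter.

**LEMMA 2.** *Let $s$ be admissible.*

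(a) *The set $G(s)$ is convex.*

(b) *Let $H=\{l<\beta\}$ be an open half-space. Let $s_1$ be admissible and agree with $s$ on a slab $\{\alpha<l<\beta\}$ which meets $G(s)$. Then the function $\tilde s$, equal to $s_1$ on $H$ and to $s$ elsewhere, is admissible.*

(c) *In* (b), *let $H_1$ be another open half-space such that $H_1\cap G(s)$ is nonempty and disjoint from $H$. Then $\tilde s=s$ on $H_1$.*

*Proof.* Consider the pairs of points of $G(s)$ whose connecting segment lies in $G(s)$. They form a nonempty open subset of the connected set $G(s)\times G(s)$. On such a segment $\varphi$ is convex, so $s$ is at least the smaller of its end values. By continuity the subset is also closed. This proves (a).

In (b), $\tilde s$ agrees with $s$ on $\{l>\alpha\}$ and with $s_1$ on $\{l<\beta\}$, so all the local conditions hold. The set $G(\tilde s)$ is the union of two convex sets which meet, so it is connected.

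In (c), the convex set $H_1\cap G(\tilde s)$ contains a point outside $H$ and misses the slab. It therefore misses $H$. Thus $s$ and $\tilde s$ both vanish on $H\cap H_1$. ∎

Let $B_3$ be the closed ball of radius $3$ about the origin, and write $\|e\|$ for the norm in $C^3(B_3)$. If $\|e\|\le1/4$, define a function $[e]$ on $\{t\le1\}$ to be $(q+e)_+$ in $B_3$ and $0$ outside. It is continuous, because $q\le-3$ on the part of $\partial B_3$ where $t\le1$. By convexity, an admissible function that equals $(q+e)_+$ on $B_3$ equals $[e]$ on all of $\{t\le1\}$.

**LEMMA 3.** *There is an absolute constant $\eta_1\in(0,1/4)$ with the following property. Let $\|e_1\|,\|e_2\|\le\eta_1$, and let $s$ be admissible and equal to $[e_1]$ for $t\le1$. Then some admissible function equals $s$ for $t\ge3/4$ and $[e_2]$ for $t\le1/2$.*

*Proof.* Fix a smooth function $\chi(t)$ equal to $0$ for $t\le1/2$ and to $1$ for $t\ge3/4$. Put $e=\chi e_1+(1-\chi)e_2$, so that $\|e\|\le K\eta_1$. Replace $s$ by $[e]$ on $\{t\le1\}$.

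Write $S=q+e$, and differentiate in the direction $h=(h_y,h_t)$ at a point where $[e]>0$. We have

$$-S''\ge|h_y|^2-\|e\|\,|h|^2,\qquad|h_t|\le|S'|+3|h_y|+\|e\|\,|h| .$$

For small $\eta_1$ these give $-S''+(S')^2/4\ge c|h|^2$. Since $S\le2$, it follows that

$$\varphi''=-\frac{S''}S+\frac{(S')^2}{S^2}\ge c\,\frac{|h|^2}S+\frac12(\varphi')^2 .$$

Each term of

$$\varphi'''=-\frac{S'''}S+\frac{3S'S''}{S^2}-\frac{2(S')^3}{S^3}$$

is therefore at most $K(\varphi'')^{3/2}$ in absolute value. This proves (4.1).

Finally, $S$ increases with $t$. Every point where $[e]>0$ is thus joined by a vertical segment to the convex set $G(s)\cap\{t\ge3/4\}$, which proves connectedness. ∎

The next lemma restores the standard paraboloid near a curved boundary point, at a scale which is only polynomially small.

**LEMMA 4.** *For each $N\ge2$ there are numbers $1>\rho>\rho_1\ge N^{-K}$ with the following property. Let $s$ be admissible. Suppose that $s=S_+$ on the ball $|x|\le1/N$, where $S$ has $C^3$ norm at most $N$, and that*

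$$S(0)=0,\qquad\nabla S(0)=(0,1),\qquad H:=-\nabla_y^2S(0)\ge I/N .$$

*Then $G(s)\cap\{t<\rho\}$ lies in the unit ball, and some admissible function equals $s$ for $t\ge3\rho/4$ and $s_0$ for $t\le\rho_1$.*

*Proof.* Suppose $3\sqrt{N\rho}\le1/N$. By Taylor's formula, the function

$$\rho^{-1}S(\sqrt\rho\,H^{-1/2}y,\ \rho t)$$

differs from $q$ by at most $KN^{5/2}\sqrt\rho$ in $C^3(B_3)$. Choose $\rho$ to be a fixed negative power of $N$ for which this is at most $\eta_1$. The remark before Lemma 3 gives the first assertion. Lemma 3, with $e_2=0$, changes $s$ into $(t-\frac12\langle Hy,y\rangle)_+$ for $t\le\rho/2$, and leaves it alone for $t\ge3\rho/4$.

Now put $H_j=H^{1-j/J}$ for $0\le j\le J$. We can choose $J\le K\log N$, depending only on $N$, so that

$$e_2=\tfrac12\langle(I-H^{-1/J})y,y\rangle$$

has norm at most $\eta_1$. Suppose our function equals $(t-\frac12\langle H_{j-1}y,y\rangle)_+$ for $t\le2^{-j}\rho$. Rescale as above, with $H_{j-1}$ and $2^{-j}\rho$ in place of $H$ and $\rho$. Then apply Lemma 3 with $e_1=0$ and this $e_2$. The result equals $(t-\frac12\langle H_jy,y\rangle)_+$ for $t\le2^{-j-1}\rho$. After $J$ steps the lemma follows, with $\rho_1=2^{-J-1}\rho$. ∎

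An admissible function which equals $s_0$ for $t\ge1$ will be called a *profile*. For a profile $s$, the tangent planes of the paraboloid at height $1$ support $G(s)$. Hence

$$G(s)\subset\{t\ge\sqrt2\,|y|-1\}.\tag{4.2}$$

## 5. A chain of conjugate functions

Put

$$\Lambda=169T^2,\qquad R=250T^2,\qquad\eta=\frac1{4R^2\Lambda}.$$

We consider words $\omega$ of length $0\le|\omega|\le T$ in the alphabet $[M]$. By (2.1), if

$$n\ge KT^{14}\log M,\tag{5.1}$$

we can assign to these words unit vectors $v_\omega\in R^{n-1}$ with two properties. Vectors of words of different lengths are orthogonal, and $|\langle v_\omega,v_{\omega'}\rangle|\le\eta$ whenever $\omega\ne\omega'$. These vectors are known to both players.

The first player *moves* at the words of even length less than $T$, and the second at those of odd length. A *strategy* assigns to each word $\omega$ at which the player moves an extension $\omega^+$ by one letter. A word $p$ of length $T$ *follows* the strategy if, whenever the player moves at a prefix $\omega$ of $p$, the word $\omega^+$ is also a prefix of $p$.

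Write $p|i$ for the prefix of length $i$, and put

$$a_i=3(T+1-i),\qquad y_p=\sum_{i=0}^Ta_iv_{p|i},\qquad\gamma_p=\sum_{i=0}^T(-1)^ia_iv_{p|i}.$$

Distinct words satisfy $|y_p-y_{p'}|\ge3$. We shall construct, from each player's strategy alone, a convex function whose gradient at $y_p$ is $\gamma_p$ for the first player and, after a translation, $-\gamma_p$ for the second. This will hold for every $p$ following that strategy. At the one word following both strategies, the extremality conditions of [14, §8] are then satisfied.

**The links.** For $0\le i<T$ let

$$X_i=\frac{a_i+a_{i+1}}{\sqrt2},\qquad X=\frac{a_i-a_{i+1}}{\sqrt2}=\frac3{\sqrt2}.$$

Then $2<X\le X_i\le6T$. Choose a smooth even function $\mu$ which vanishes on $[0,1]$ and has $0\le\mu'\le1$ on $[0,\infty)$. Require also that $\mu'=1$ on $[3/2,6T]$ and $\mu'=0$ beyond $6T+1$.

The integral $\int_0^{X_i}(1+\lambda\mu)^{-2}$ equals $X_i$ when $\lambda=0$, and is at most $2$ when $\lambda=2$. It therefore equals $X$ for some $\lambda_i\in[0,2]$. Define $\ell_i$ by

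$$\ell_i(0)=\ell_i'(0)=0,\qquad\ell_i''=(1+\lambda_i\mu)^{-2},$$

and let $\ell_i^*$ be its conjugate. Then

$$\ell_i'(X_i)=X,\qquad(\ell_i^*)'(X)=X_i,\qquad\ell_i(X_i)+\ell_i^*(X)=X_iX=\tfrac12(a_i^2-a_{i+1}^2).\tag{5.2}$$

Direct differentiation shows that both $\ell=\ell_i$ and $\ell=\ell_i^*$ satisfy

$$\ell(r)=\tfrac12r^2\ \text{ for }|r|\le1,\qquad\Lambda^{-1}\le\ell''\le\Lambda,\qquad|\ell'''|\le4(\ell'')^{3/2}.\tag{5.3}$$

Now fix a player and a strategy. Each word $\omega$ of length $i$ at which the player moves gives two unit vectors

$$w_\pm=(v_\omega\pm v_{\omega^+})/\sqrt2 .$$

Attach $\ell_i$ to $w_+$ and $\ell_i^*$ to $w_-$. Let $W$ be the set of all these vectors, and write $\ell_w$ for the function attached to $w$. Distinct words have distinct extensions, so distinct members of $W$ have inner product at most $\eta$ in absolute value. Define

$$f(u)=\tfrac12|u|^2+\sum_{w\in W}\Big(\ell_w(\langle w,u\rangle)-\tfrac12\langle w,u\rangle^2\Big).\tag{5.4}$$

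The number of terms may be far larger than the dimension, but few of them matter at any one point. Call $w$ *active* at $u$ if $|\langle w,u\rangle|\ge1$. The other terms vanish near $u$.

**LEMMA 5.** *If $|u|\le R$, at most $2R^2$ vectors are active at $u$. In every direction $h$ at such a point,*

$$\frac{|h|^2}{2\Lambda}\le f''\le3\Lambda|h|^2,\qquad|f'''|\le12(f'')^{3/2}.$$

*Proof.* Let $j$ be the number of active vectors, and let all sums run over them. Their Gram matrix has norm at most $1+j\eta$. Hence $j\le(1+j\eta)R^2$, so that $j\le2R^2$ and $j\eta\le1/(2\Lambda)$. Write

$$f''=Q_0+Q_1,\qquad Q_0=|h|^2-\sum\langle w,h\rangle^2,\qquad Q_1=\sum\ell_w''\,\langle w,h\rangle^2 .$$

We have $Q_0\ge-|h|^2/(2\Lambda)$ and $Q_1\ge(|h|^2-Q_0)/\Lambda$. These give the lower bound for $f''$. The upper bound follows from the same Gram estimate. Moreover,

$$Q_1\le f''+\frac{|h|^2}{2\Lambda}\le2f''.$$

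By (5.3), $|f'''|\le4Q_1^{3/2}\le12(f'')^{3/2}$. ∎

Let $p$ follow the strategy. For the first player put

$$u_p=y_p,\qquad\gamma=\gamma_p,\qquad E=\tfrac12\sum_{i=0}^T(-1)^ia_i^2=\tfrac94(T+1)(T+2).$$

For the second put

$$u_p=y_p-2a_0v_\emptyset,\qquad\gamma=-\gamma_p,\qquad E=a_0^2-\tfrac94(T+1)(T+2).$$

In both cases $T^2\le E\le21T^2$ and $|u_p|=|\gamma|\le3(T+1)^{3/2}\le R/2$. We claim that

$$f(u_p)=E,\qquad\nabla f(u_p)=\gamma,\qquad\langle\gamma,u_p\rangle=2E.\tag{5.5}$$

Indeed, if $\omega$ is not a prefix of $p$, neither is $\omega^+$. The corresponding vectors satisfy $|\langle w,u_p\rangle|\le\sqrt2\eta a_0<1$, so they are inactive. The remaining members of $W$ are exactly orthonormal. If the player moves at $p|i$, then (5.2) shows that the plane of $v_{p|i}$ and $v_{p|(i+1)}$ contributes $\frac12(a_i^2-a_{i+1}^2)$ to the value, and

$$Xw_++X_iw_-=a_iv_{p|i}-a_{i+1}v_{p|(i+1)}$$

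to the gradient. One index is unpaired, namely $T$ for the first player and $0$ for the second. In that coordinate $f$ is the standard quadratic. Summation gives (5.5).

The point of (5.5) is that the values telescope. Although $|u_p|^2$ has order $T^3$, the value $f(u_p)$ has order $T^2$. It is this value that determines the barrier parameter.

Let $\theta(r)=0$ for $r\le1$, and $\theta(r)=1-(2-r)_+^4$ for $r\ge1$. Where $t>E/4$ and $|Ey/t|<R$, define

$$P(y,t)=\frac t{E^2}\,f\Big(\frac{Ey}t\Big),\qquad\hat s(y,t)=\theta(4t/E)\;t\;(1-P(y,t))_+ .$$

Put $\hat s=0$ elsewhere.

**LEMMA 6.** *The function $\hat s$ is admissible, and it equals $s_0$ for $t\ge4\Lambda E^2$. For each $p$ following the strategy, the function*

$$(y,t)\mapsto\hat s(u_p+y,\ E+\langle\gamma,y\rangle+t)\tag{5.6}$$

*satisfies the hypotheses of Lemma 4 with $N=T^K$.*

*Proof.* Write $u=Ey/t$. Lemma 5 gives $f(u)\ge|u|^2/(4\Lambda)$. Where $\hat s>0$ we have

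$$f(u)<E^2/t<4E<R^2/(4\Lambda).$$

So $\hat s$ vanishes near $|u|=R$, and it is continuous. If $t\ge4\Lambda E^2$, positivity of either $\hat s$ or $s_0$ forces $|u|\le1$. There $f(u)=\frac12|u|^2$, so the two functions agree.

Along a line put $\tau=t'/t$ and $h=u'$. Then $\tau'=-\tau^2$ and $h'=-2\tau h$, which give

$$P''=\frac t{E^2}\nabla^2f(u)[h,h],\qquad P'''=\frac t{E^2}\nabla^3f(u)[h,h,h]-3\tau P''.$$

Thus $P$ is convex, and $G(\hat s)$ is convex. Lemma 5 and the bound $t>E/4$ yield

$$|P'''|\le24\sqrt E\,(P'')^{3/2}+3|\tau|P''.\tag{5.7}$$

On $G(\hat s)$ we have $\varphi=\psi(4t/E)-\log t-\log(1-P)$, where $\psi=-\log\theta$. Each of the three terms is minus the logarithm of a concave function. Hence $(\varphi')^2\le3\varphi''$, and

$$\varphi''\ge\tau^2+\frac{P''}{1-P}+\frac{(P')^2}{(1-P)^2}.$$

The third derivative of $-\log(1-P)$ is

$$\frac{P'''}{1-P}+\frac{3P'P''}{(1-P)^2}+\frac{2(P')^3}{(1-P)^3}.$$

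Since $0<1-P\le1$, (5.7) bounds this by $KT(\varphi'')^{3/2}$. The third derivative of $-\log t$ is $-2\tau^3$. On $(1,2]$ we have $\theta^2+(\theta')^2\ge c$, and so

$$|\psi'''|\le K\theta^{-3}\le K(1+\psi'')^{3/2}.$$

In this range $|(4t/E)'|\le2|\tau|$, and beyond it $\psi$ vanishes. The remaining third derivative is therefore at most $K(\varphi'')^{3/2}$. This proves admissibility.

Near $(u_p,E)$ the function $\hat s$ is the positive part of $t(1-P)$. By Lemma 5, the derivatives of $t(1-P)$ through order three are at most $T^K$ on a ball of radius $T^{-K}$. By (5.5), this function vanishes at $(u_p,E)$ and has gradient $(-\gamma,1)$ there. In the tangent direction $(y,\langle\gamma,y\rangle)$ its second derivative is

$$-\nabla^2f(u_p)[Jy,Jy],\qquad Jy=y-\frac{\langle\gamma,y\rangle}E\,u_p .$$

The last identity in (5.5) gives $J^2=I$. Hence $\|J^{-1}\|=\|J\|\le KT$. Lemma 5 now provides the required lower bound on the curvature. ∎

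We can now assemble one stage of the construction. The upper sign below belongs to the first player, and the lower sign to the second.

**LEMMA 7.** *Assume* (5.1). *There are numbers $\kappa$ and $\sigma$, depending only on $T$, such that $T^{-K}\le\sigma\le1/8$ and $\kappa|y_p|=\kappa|\gamma_p|\le1$, with the following property. Put*

$$\alpha_p^\pm(y,t)=(\kappa y_p+\sigma y,\ \pm\sigma\kappa\langle\gamma_p,y\rangle+\sigma^2t).$$

*Suppose we are given a strategy of one player, and a profile $s_p$ for each word $p$ following it. Then there is a profile $s$ such that, for all these words,*

$$s\circ\alpha_p^\pm=\sigma^2s_p\quad\text{on }\{t<2\}.\tag{5.8}$$

*Proof.* Translate $\hat s$ so that the points $(u_p,E)$ move to $(y_p,0)$. The translation depends on the player, but not on $p$ or the strategy.

Apply Lemma 4 at each of these points, in the coordinates (5.6). In each of the caps to be replaced we have $|y-y_p|\le1$, so the caps are disjoint. By Lemma 2(b) and (c), the replacements can be made one after another without disturbing each other. We obtain an admissible function $s_1$ with

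$$s_1(y_p+y,\ \pm\langle\gamma_p,y\rangle+t)=s_0(y,t)\quad\text{for }t\le\rho_1 .$$

By Lemma 2(c), $s_1$ is still a translate of $s_0$ for $t>T^K$. The translation vector has length at most $T^K$.

Next put $s_2(y,t)=\kappa^2s_1(y/\kappa,t/\kappa^2)$, where $\kappa$ is a sufficiently small fixed power of $1/T$, and let $\sigma^2=\kappa^2\rho_1/2$. Then

$$s_2\circ\alpha_p^\pm=\sigma^2s_0\quad\text{on }\{t<2\}.$$

The caps $\alpha_p^\pm(G(s_0)\cap\{t<2\})$ are disjoint and lie in $\{t<1/4\}$. For $t>1/4$, the function $s_2$ is a translate $(q+e_2)_+$ of $s_0$, with $\|e_2\|\le\eta_1$.

Lemma 3, applied to $s_0$, gives a profile equal to this translate for $t\le1/2$. Use it in place of $s_2$ on $\{t>1/4\}$. By Lemma 2, the result is a profile, and it is unchanged on the half-spaces $\alpha_p^\pm\{t<2\}$.

Finally, on each of these half-spaces replace the function by $\sigma^2s_p\circ(\alpha_p^\pm)^{-1}$. The old and new functions agree on $\alpha_p^\pm\{1<t<2\}$, so Lemma 2(b) applies. By Lemma 2(c), no replacement affects the other half-spaces or the region $t>1$. ∎

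## 6. Lower bounds in terms of the barrier parameter

**THEOREM 2.** *There are absolute constants $c,K>0$ with the following property. Suppose*

$$\nu\ge K,\qquad0<\varepsilon\le\nu^{-K},\qquad n\ge K\nu^7\log\big(\nu\log(1/\varepsilon)\big).$$

*Then every protocol which solves $\mathcal P(n,\nu,\varepsilon)$ in at most*

$$c\,\frac{\sqrt\nu\,\log(1/\varepsilon)}{\log\nu}$$

*rounds has length at least $\exp(cn/\nu^7)$.*

*Proof.* Let $T$ be the largest even integer with $3K_0^2T^2+1\le\nu$. Let $M$ be the largest even integer satisfying (5.1). Let $L$ be the largest integer with

$$\eta_1(\sigma^2/2)^L\ge8\varepsilon,$$

and put $k=TL$. The hypotheses ensure that $T\ge4$, $L\ge1$, and

$$k\ge c\,\frac{\sqrt\nu\log(1/\varepsilon)}{\log\nu},\qquad\log M\ge\frac{cn}{\nu^7},\qquad k+T^5\le M^{1/5}.\tag{6.1}$$

We shall reduce the pointer problem with $k$ steps to (P).

Each player uses the map $\pi$ in his possession to construct profiles $s_{j,m}$, for $0\le j\le L$ and $m\in[M]$. Put $e_m=(-1)^m\eta_1$. Let $s_{0,m}$ be the profile from Lemma 3 which equals $(q+e_m)_+$ for $t\le1/2$.

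For $j\ge1$, consider the strategy which extends a word by the image under $\pi$ of its last letter. The last letter of the empty word is taken to be $m$. Apply Lemma 7 to this strategy, taking $s_p=s_{j-1,m'}$ when $p$ ends in $m'$. The result is $s_{j,m}$.

Let $s^+$ and $s^-$ be the profiles $s_{L,1}$ of the first and second player. Write $Z(y,t)=(y,-t)$, and define

$$C=\overline{G(s^+)\cap\{t<3\}},\qquad D=Z\,\overline{G(s^-)\cap\{t<3\}}.$$

No communication has been used. The sets are convex by Lemma 2. By (4.1), the function

$$-K_0^2T^2\log s^+-\log(3-t)\tag{6.2}$$

is a $\nu$-barrier for $C$, and there is a corresponding one for $D$. By (4.2) both bodies lie in the ball of radius $4$. They contain the balls of radius $1/2$ about $(0,2)$ and $(0,-2)$ respectively.

Divide the true sequence $m_1,\dots,m_k$ into words $p_1,\dots,p_L$ of length $T$. Since $T$ is even, each of them follows the strategies of both players at its stage. Put

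$$\alpha=\alpha_{p_1}^+\circ\cdots\circ\alpha_{p_L}^+,\qquad U=\{|y|<2,\ |t|<2\}.$$

Each $\alpha_p^\pm$ maps $U$ into itself, and $Z\alpha_p^-Z=\alpha_p^+$. By (5.8), near the origin the bodies $\alpha^{-1}C$ and $\alpha^{-1}D$ are given by

$$t\ge\tfrac12|y|^2-e_{m_k}\qquad\text{and}\qquad t\le-\tfrac12|y|^2+e_{m_k}.$$

This description is valid for $|y|<2$ and $|t|<1/2$.

If $m_k$ is even, both sets contain the ball of radius $\eta_1/2$ about the origin. If $m_k$ is odd, $t$ has a local minimum $\eta_1$ on $\alpha^{-1}C$ and a local maximum $-\eta_1$ on $\alpha^{-1}D$. These extrema are global by convexity, so the two sets are at distance $2\eta_1$.

The inverse of the linear part of $\alpha_p^+$ has norm at most $2/\sigma^2$. Thus $\alpha$ multiplies distances by at least $(\sigma^2/2)^L$. By the choice of $L$, the pair $(\frac14C,\frac14D)$ belongs to $\mathcal P(n,\nu,\varepsilon)$. It is consistent exactly when $m_k$ is even. The theorem follows from Lemma 1 and (6.1). ∎

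By Theorem 1, the number of rounds in Theorem 2 cannot be increased by more than a factor $O(\log\nu)$ once $n$ is sufficiently large.

We now pass to the usual setting of interior-point theory. A *local oracle* for a barrier is queried at a point. If the point is outside the domain, the oracle says so. Otherwise it returns the germ of the barrier there, and in particular the exact values of all derivatives that exist. An algorithm may ask its questions in batches, each batch depending on the earlier answers.

**COROLLARY.** *Let $\nu,\varepsilon,n$ satisfy the hypotheses of Theorem 2. There is a family of convex bodies in $R^{n+1}$ with $2\nu$-barriers, all lying between two fixed concentric balls of radii $1/12$ and $4$, with the following property. Suppose a randomized algorithm makes at most $\exp(cn/\nu^7)$ calls to the local oracle. Suppose that for each body it finds the minimum of the last coordinate with error less than $\varepsilon$, with probability at least $2/3$. Then in the worst case it uses at least $c\sqrt\nu\log(1/\varepsilon)/\log\nu$ batches.*

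*Proof.* Let $C$ and $D$ now denote the scaled bodies from the preceding proof. Put

$$G=\{(x,\tau)\mid x\in C,\ x-(0,\tau)\in D\}.$$

Give $G$ the sum of the two barriers of the form (6.2). It lies between the balls of radii $1/12$ and $4$ about $((0,\frac12),1)$. The minimum of $\tau$ on $G$ is at most $-\varepsilon$ when $m_k$ is even, and at least $\varepsilon$ when $m_k$ is odd.

We claim that a player can describe the exact germ of his barrier at any point with $O((k+T^5)\log M)$ bits. Near that point his profile is one of the pieces used in the construction, composed with maps $\alpha_p^\pm$. These maps are specified by at most $L$ words. The piece is of one of three kinds:

- a fixed function obtained from Lemma 3;
- a rescaled translate of $\hat s$;
- a modification of the latter by Lemma 4 at some word $p$.

In the last case the matrix $H$ depends only on $p$ and the player, and the germ is determined by $H$ and the germ of $f$ at one point of the ball $|u|\le R$. The germ of $\hat s$ is likewise determined by one germ of $f$. By Lemma 5, a germ of $f$ is specified by at most $2R^2$ active vectors, each named by a word and a sign. This proves the claim.

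Both players can therefore run the algorithm with shared random bits, answering each batch in two rounds. If there are at most $M^{1/5}$ calls, (6.1) bounds the length by $KM^{2/5}\log M<\sqrt M$. Lemma 1 shows that there are more than $(k-2)/2$ batches. ∎

## 7. A lower bound in terms of the dimension

If no condition is placed on the barriers, the chain fits into a much smaller space, and no surgery is needed.

**THEOREM 3.** *Suppose $0<\varepsilon\le n^{-K}$, $B\ge n\log(1/\varepsilon)$ and $n\ge K\log B$, with $n\ge2$. Every protocol of length at most $B$ which solves $\mathcal P(n,\varepsilon)$ has at least*

$$c\Big(\frac n{\log B}\Big)^{1/3}\,\frac{\log(1/\varepsilon)}{\log n}$$

*rounds.*

*Proof.* Let $M=2\lceil B\rceil^5$. Let $T$ be the largest even integer such that $Tb\le n-1$, where $b=\lceil96T^2\log M\rceil$. By (2.1) there are unit vectors $v_1,\dots,v_M\in R^b$ whose mutual inner products are at most $1/(4T)$ in absolute value.

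Put $w_i=T+1-i$. For a word $p=(p_1,\dots,p_T)$, we now define

$$y_p=T^{-1}\big(\sqrt{w_i}\,v_{p_i}\big)_{i=1}^T,\qquad\gamma_p=T^{-1}\big((-1)^i\sqrt{w_i}\,v_{p_i}\big)_{i=1}^T .$$

These are vectors of length at most $1$ in $R^{n-1}$. For two words we have

$$\langle\gamma_p,y_p-y_{p'}\rangle=T^{-2}\sum_{i=1}^T(-1)^iw_id_i,\qquad d_i=1-\langle v_{p_i},v_{p_i'}\rangle .\tag{7.1}$$

Suppose that $p\ne p'$ follow the same strategy, defined from a map $\pi$ and an initial letter as in §6. If the player moves at length $i\ge1$, then $d_i=0$ implies $d_{i+1}=0$. If instead $d_i\ne0$, then

$$w_id_i-w_{i+1}d_{i+1}\ge1-\frac{w_i+w_{i+1}}{4T}\ge\frac12 .$$

For the first player, $d_1=0$, and the unpaired term $w_Td_T$ is either $0$ or at least $1/2$. Hence (7.1) is at least $1/(2T^2)$ for the first player and at most $-1/(2T^2)$ for the second.

Let $\sigma=1/(80T^2)$. Let $L$ be the largest integer with $\delta:=\sigma^{2L}\ge24\varepsilon$. To each sequence $P$ of words we attach a point $Y_P$ and an affine function $l_P$. Both are zero for the empty sequence, and

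$$Y_{pP}=y_p+\sigma Y_P,\qquad l_{pP}(y_p+\sigma y)=\sigma\langle\gamma_p,y\rangle+\sigma^2l_P(y).$$

By induction,

$$|Y_{pP}-y_p|\le2\sigma,\qquad|\nabla l_{pP}-\gamma_p|\le2\sigma,\qquad|l_{pP}(Y_{pP})|\le4\sigma .$$

Consider the difference $l_Q(Y_Q)-l_P(Y_Q)$. Prefixing the same word to $P$ and $Q$ multiplies it by $\sigma^2$. If $P$ and $Q$ begin with different words $p$ and $p'$, it differs from (7.1) by at most $20\sigma=1/(4T^2)$.

Call a sequence of $L$ words *possible* for a player if each word follows his strategy. The initial letter for each word is the last letter of the preceding word, or $1$ at the outset. For distinct possible sequences we have shown that

$$\pm\big(l_Q(Y_Q)-l_P(Y_Q)\big)\ge2\delta,\tag{7.2}$$

with the upper sign for the first player and the lower sign for the second.

Let $e_P$ be $-1$ if $P$ ends in an even letter, and $+1$ otherwise. The first player forms the convex function $f$, and the second the concave function $g$, given by

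$$f=\max_P\,(l_P+e_P\delta),\qquad g=\min_P\,l_P .$$

Each uses the sequences possible for him. Both functions have Lipschitz constant at most $2$. The true sequence $Q$ is possible for both, so $f-g\ge e_Q\delta$ everywhere. By (7.2), equality holds at $Y_Q$.

Let $C$ and $D$ be the epigraph of $f$ and the hypograph of $g$, each intersected with the ball of radius $4$. They contain the balls of radius $1/3$ about $(Y_Q,2)$ and $(Y_Q,-2)$ respectively. If $e_Q=-1$, they have a ball of radius $\delta/6$ in common. If $e_Q=1$, their distance is at least $\delta/\sqrt5$.

After scaling by $1/4$ we obtain a member of $\mathcal P(n,\varepsilon)$ which decides the pointer problem with $k=TL$ steps. Since $k\le B\le M^{1/5}$, Lemma 1 shows that more than $k-2$ rounds are needed. Finally, $T\ge c(n/\log B)^{1/3}$ and $L\ge c\log(1/\varepsilon)/\log n$. ∎

The exponent $1/3$ also occurs in Nemirovski's bound [8] for parallel calls to a local oracle for a convex function, later strengthened in [5]. Those results do not apply to players who know their own data completely. Theorem 1, with $\nu=Kn$, gives an upper bound of $O(\sqrt n\log(n/\varepsilon))$ rounds for $\mathcal P(n,\varepsilon)$. We have not determined the correct exponent of the dimension between $1/3$ and $1/2$.
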